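# A Sharp Head-Dimension Threshold for Exact Kernel Regression on Manifolds by Softmax Transformers of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of in-context learning on manifolds of Shen, Hsu, Lai and Liao rests on an exact construction. A transformer of embedding dimension $D+5$ computes the Gaussian kernel estimator from $n$ examples in $\mathbb R^D$ with no error. That network uses ReLU attention in every layer but the last. We determine when the same is possible with softmax attention throughout. For a generic embedding of a compact manifold, the least possible head dimension is exactly $(n-1)D$, regardless of depth, width, number of heads and intrinsic dimension. Among compact algebraic manifolds, it is bounded in $n$ for those that lie on a sphere and grows linearly for all others. On algebraic manifolds the lower bound is also stable: below the threshold, a network of fixed size needs weights polynomial in $1/\varepsilon$ to reach error $\varepsilon$. The proof uses Ax's theorem on exponentials to collapse a network of any depth to a single head.

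## 1 Introduction

Transformers can solve a regression problem from examples placed in their prompt, an ability called in-context learning (ICL). A common explanation is that attention is a kernel smoother (Tsai et al., 2019; Collins et al., 2024). Shen et al. (2026) made this exact for data on a manifold $\mathcal M\subset\mathbb R^D$. For a prompt $\mathfrak s=\{x_1,y_1,\dots,x_n,y_n;x_{n+1}\}$, their Lemma 1 gives a transformer with output
$$
\mathcal K_h(\mathfrak s)=\frac{\sum_{j=1}^n e^{-\|x_j-x_{n+1}\|^2/h^2}\,y_j}{\sum_{j=1}^n e^{-\|x_j-x_{n+1}\|^2/h^2}} .
$$
It has five blocks, $nD$ heads and embedding dimension $D+5$. Its first four blocks replace the softmax in attention by a ReLU.

One would like to improve this lemma in two ways: to make the network smaller, and to use standard softmax attention. The first is easy, since two heads suffice. This paper shows that the second forces the embedding dimension to grow with the prompt length, and finds the exact threshold for the head dimension.

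The central observation is that depth does not help. Suppose that a softmax transformer computes $\mathcal K_h$. Then one of its heads must contain all the distance comparisons in its scores, and it still contains them after every earlier layer is replaced by an affine map. The problem thus reduces to one about quadratic forms, with the following consequences.

- **An Exact Threshold at Every Depth.** For a generic embedding of a compact manifold, head dimension $(n-1)D$ is necessary and sufficient. The ambient dimension sets this cost, even for curves.

- **Spheres Are the Only Algebraic Exception.** A compact algebraic manifold admits an exact implementation with head dimension $o(n)$ if and only if it lies on a sphere. The threshold is $3$ for the sphere $S^2$ used in the experiments of Shen et al., and $3(n-1)$ for a torus of revolution in the same space.

- **Polynomial Growth of Weights below the Threshold.** On an algebraic manifold, a network of fixed size that is below the threshold and has weights at most $\kappa$ has error at least $\kappa^{-C}$. Error $O(\kappa^{-2})$ is attainable with head dimension $D+1$, so a power law is the correct form.

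**Organization.** Sections 2 and 3 give the definitions. Section 4 contains the constructions and Section 5 the lower bounds. Section 6 outlines the main proof, Section 7 reviews earlier work, and Section 8 discusses limitations. Complete proofs are in the appendices.

**Notation.** We write $X=(x_1,\dots,x_{n+1})$ and use $\|\cdot\|$ for the Euclidean norm. Throughout, $n\ge2$ and $h>0$. The *quadratic part* of a polynomial is its homogeneous component of degree two.

## 2 Preliminaries

**Manifolds.** We treat algebraic manifolds first and pass to smooth manifolds in Theorem 3.

**Definition 1 (Algebraic manifold).** A connected real-analytic submanifold $\mathcal M\subset\mathbb R^D$ of dimension $d\ge1$ is *algebraic* if any $d+1$ coordinates satisfy a nonzero polynomial equation on $\mathcal M$.

Examples are $\mathbb R^D$ itself, spheres, ellipsoids and tori of revolution. We say that $\mathcal M$ *lies on no quadric* if no nonzero polynomial of degree at most two vanishes on it.

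**Definition 2 (Quadratic rank).** The number $\varrho(\mathcal M)$ is the least rank of a symmetric matrix $\Sigma$ such that $\|x\|^2-x^\top\Sigma x$ agrees on $\mathcal M$ with an affine function.

Thus $0\le\varrho(\mathcal M)\le D$, and $\varrho(\mathcal M)=0$ exactly when $\mathcal M$ is contained in a Euclidean sphere.

**Attention and Transformer Blocks.** Token $i$ starts as a linear image of $(x_i,y_i)$ in $\mathbb R^{d_{embed}}$ plus a positional encoding. We set $y_{n+1}=0$ and allow additional tokens that carry no data. A softmax head of *dimension* $r$ has matrices $Q,K\in\mathbb R^{r\times d_{embed}}$ and a square matrix $V$. Given token states $z_j$, it adds to token $i$ the vector
$$
\sum_j \operatorname{softmax}_j\big(\langle Qz_i,Kz_j\rangle+\beta_{ij}\big)\,Vz_j .
$$
The fixed numbers $\beta_{ij}\in[-\infty,\infty)$ represent masks and positional biases.

A block consists of any number of heads, followed by a residual tokenwise ReLU network. A *softmax transformer* composes blocks and outputs one coordinate of token $n+1$. Every head can be rewritten with $r\le d_{embed}$, so a lower bound on the head dimension also bounds the embedding dimension.

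## 3 Exact Kernel Regression on a Manifold

**Problem Setup.** A network *implements* $\mathcal K_h$ on $\mathcal M$ if it equals $\mathcal K_h$ whenever $X\in\mathcal M^{n+1}$ and $|y_j|\le R$, where $R>0$ is fixed. The estimator depends on $X$ only through the differences
$$
\Delta_j(X)=\|x_j-x_{n+1}\|^2-\|x_1-x_{n+1}\|^2,\qquad j=1,\dots,n .
$$

**Definition 3 (Critical dimension).** The number $r_n(\mathcal M)$ is the least $r$ for which there are affine maps $A,B_2,\dots,B_n:\mathbb R^{(n+1)D}\to\mathbb R^r$ and constants $c_j$ such that
$$
\Delta_j(X)=\langle A(X),B_j(X)\rangle+c_j\qquad\text{for all }X\in\mathcal M^{n+1},\quad 2\le j\le n. \tag{1}
$$

This is the dimension with which a single head produces the right scores, if its query and keys may be any affine functions of all the covariates.

**Network Class.** Our main lower bound holds for a class larger than softmax transformers.

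**Definition 4 (Softmax circuit).** A circuit in $\mathcal C(S,r,\kappa)$ is a sequence of at most $S$ scalar nodes, the last of which is the output. Each node is an entry of the prompt or one of the following gates.

1. An *affine gate* is an affine combination of earlier nodes, with coefficients in $[-\kappa,\kappa]$.
2. A *selection gate* copies one earlier node, chosen by an arbitrary measurable function of the prompt.
3. A *head gate* computes $\sum_l\operatorname{softmax}_l(\langle q,k_l\rangle+\beta_l)\,v_l$ with at most $S$ terms. The $v_l$ and the entries of $q,k_l\in\mathbb R^r$ are earlier nodes, and the $\beta_l$ are arbitrary real numbers.

A ReLU selects between its input and zero. Hence a softmax transformer with head dimension $r$, whose weights and positional encodings are bounded by $\kappa\ge1$, lies in $\mathcal C(S,r,\kappa)$. Here $S$ depends only on its architecture. The class also covers rotary encodings, attention sinks, hard attention, and any fixed number of greedily decoded chain-of-thought tokens. Sigmoid, tanh and SiLU units are head gates of dimension one.

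## 4 Implementing the Kernel Estimator with Attention

The following elementary constructions are the benchmarks for our lower bounds.

**Lemma 1.** *Let $\mathcal M\subset[-b,b]^D$.*

1. *In the architecture of Shen et al., with $d_{embed}=D+5$, one ReLU head followed by one softmax head implements $\mathcal K_h$.*
2. *A softmax transformer with three blocks, one head per block, head dimension $r_n(\mathcal M)$ and $d_{embed}=O(nD)$ implements $\mathcal K_h$.*
3. *For $\kappa\ge\max(2,2/h^2)$, there is a softmax transformer $T$ with two blocks, one head per block, head dimension $D+1$, $d_{embed}=D+3$ and weights at most $\kappa$ such that*
$$|T-\mathcal K_h|\le RD^3b^6h^{-2}\kappa^{-2}.$$
*This bound holds for every query $x_{n+1}\in\mathbb R^D$.*

The proof is in Appendix B.1. In part 1 the ReLU head only computes the numbers $\|x_j\|^2$. The next section shows that softmax layers cannot substitute for this one head, however many are used.

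## 5 Lower Bounds at Every Depth

Our main theorem allows the query to range over either the manifold or the ambient space.

**Theorem 1.** *Let $\mathcal M$ be algebraic, and let $\mathcal X$ be $\mathcal M^{n+1}$ or $\mathcal M^n\times\mathbb R^D$. Fix a nonempty open set $\Omega\subset\mathcal X$ and labels $y_1,\dots,y_n$ that are not all equal. If $r<r_n(\mathcal M)$, then for every size $S$ there is a constant $C$ such that*
$$
\int_\Omega (T-\mathcal K_h)^2\,d\mathrm{vol}\ \ge\ \kappa^{-C}\qquad\text{for all }\kappa\ge2\text{ and all }T\in\mathcal C(S,r,\kappa). \tag{2}
$$
*In particular, no softmax transformer of head dimension less than $r_n(\mathcal M)$ equals $\mathcal K_h$ on $\Omega$.*

Together with Lemma 1, this shows that the least head dimension that implements $\mathcal K_h$ on a compact algebraic manifold is exactly $r_n(\mathcal M)$. We now compute this number.

**Theorem 2.** *For every manifold $\mathcal M\subset\mathbb R^D$, the following hold.*

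1. *$r_n(\mathcal M)\le(n-1)D$, with equality if $\mathcal M$ lies on no quadric.*
2. *$\frac n2\,\varrho(\mathcal M)\le r_n(\mathcal M)\le(n-1)\varrho(\mathcal M)+D$.*
3. *$r_n(S^{D-1})=D$ for $D\ge2$.*

By part 2, the threshold is at most $D$ for a manifold contained in a sphere, and at least $n/2$ for every other manifold.

**Examples.** An open set of lines meets a torus of revolution in four points. A quadratic polynomial that vanishes on the torus vanishes on these lines, and so is zero. Hence $r_n=3(n-1)$. On this surface, a softmax transformer with $d_{embed}=D+5=8$ cannot be exact for any $n\ge4$.

For an example with intrinsic dimension one in any $\mathbb R^D$, $D\ge2$, take
$$
t\longmapsto\big(\cos t,\ \sin t+\delta\cos3t,\ \delta\cos9t,\ \dots,\ \delta\cos3^{D-1}t\big).
$$
This is an embedded algebraic curve, because its coordinates are polynomials in $(\cos t,\sin t)$ and conversely. For $\delta\ne0$, the monomials of degree at most two in its coordinates are trigonometric polynomials of pairwise distinct degrees. The curve therefore lies on no quadric. Its threshold is $2$ at $\delta=0$ and $(n-1)D$ at every other $\delta$.

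**Smooth Manifolds.** The value $(n-1)D$ is typical, and needs no algebraic assumption.

**Theorem 3.** *Let $\mathcal N$ be a compact smooth manifold of positive dimension. For a residual set of embeddings $\iota:\mathcal N\to\mathbb R^D$ in the $C^\infty$ topology, the following holds for all $n\ge2$ and $h>0$. The least head dimension of a softmax transformer that implements $\mathcal K_h$ on $\iota(\mathcal N)$ is $(n-1)D$.*

**Exact Products.** ReLU attention and gated feed-forward units escape Theorem 1 because they multiply exactly. Each product saves at most one dimension.

**Proposition 1.** *Let $\mathcal M=\mathbb R^D$, and allow $\mu$ of the gates to output the product of two earlier nodes. If $r+\mu<(n-1)D$, then (2) still holds. If $r\ge1$ and $r+\mu>(n-1)D$, then some such circuit equals $\mathcal K_h$.*

**Consequence for Training.** There is a natural task for which $\mathcal K_h$ is the Bayes predictor. Let $\mathcal M$ be compact and algebraic. Let $f$ be a continuous function on $\mathcal M$ that takes two different constant values on two nonempty open sets. Draw $x_1,\dots,x_n$ independently and uniformly, and put $y_j=f(x_j)$. The query is $x_J$ plus Gaussian noise of covariance $(h^2/2)I$, where the index $J$ is uniform. The target is $y_J$.

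**Corollary 1.** *If $r<r_n(\mathcal M)$, every $T\in\mathcal C(S,r,\kappa)$ has excess squared risk at least $\kappa^{-C}$ on this task, with $C$ independent of $\kappa\ge2$. If $D+1<r_n(\mathcal M)$, the population risk over the architecture of Lemma 1(3) has the Bayes risk as its infimum and has no minimizer.*

The bound is independent of the training algorithm and of the number of training tasks.

## 6 Roadmap for the Proof of Theorem 1

**From Small Error to an Identity.** If (2) fails, there is a sequence of circuits whose errors decay faster than every power of their weight bounds. We fix the selection gates on a set of positive measure and take Taylor expansions. We then discard all quantities that decay this fast. The result is an exact identity between power series over an ordered field $\mathbb K\supset\mathbb R$.

**Freezing Attention.** Ax's theorem implies that the exponentials of the attention scores behave like independent variables, even when the scores depend on earlier attention layers. Setting these variables to $1$ is then a ring homomorphism. It freezes every attention pattern, makes every node affine, and preserves every polynomial identity among the nodes.

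**Locating One Head.** The denominator of $\mathcal K_h$ must share a factor with the denominator of some head. This forces all of $\Delta_2,\dots,\Delta_n$ into the span of that head's scores, up to constants. Freezing attention turns this relation into (1).

## 7 Related Works

**Kernel methods in transformers.** Collins et al. (2024) analyze one softmax head as a Nadaraya–Watson estimator, for covariates on a sphere or a linear image of one. Shen et al. (2026) obtain exactness on all bounded manifolds by using ReLU attention. Later softmax constructions for related estimators are approximate. Ching et al. (2026) and Seo and Kim (2026) treat local polynomial regression, and Yan et al. (2026) treat Gaussian kernel ridge regression. Lemma 1(3) uses the familiar linearization of softmax at small scores, as in Appendix F of Ching et al. These works do not bound from below the dimension needed for exactness.

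**Lower bounds.** The closest results on head dimension concern one attention layer (Bhojanapalli et al., 2020; Sanford et al., 2023; Amsel et al., 2024). For several layers, Chen et al. (2024) prove polynomial bounds under causal masking and finite precision, with exponents that shrink with depth. Dooley et al. (2026) bound the VC dimension of real-valued softmax transformers. The preprint arXiv:2612.19070 uses Schanuel's conjecture, the arithmetic counterpart of Ax's theorem, to exhibit computable functions that such transformers cannot represent. To our knowledge, the literature contains no exact threshold for kernel regression that holds at all depths.

**Tools.** Elhage et al. (2021) use the linearity of attention layers with frozen patterns to interpret transformers. Fefferman (1994) recovers a neural network from the complex singularities of its output, which is similar in spirit to our use of denominators. The factorization of exponential sums goes back to Ritt (1927). Petersen et al. (2021) relate the non-closedness of network classes to diverging weights. The field $\mathbb K$ is Robinson's asymptotic field (Lightstone and Robinson, 1975). Proposition 1 uses the degree truncation of Strassen (1973).

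## 8 Conclusion and Discussion

**Conclusion.** The exact construction of Shen et al. can be reduced to two heads. Its ReLU attention cannot be replaced by softmax attention at a dimension independent of the prompt length, except on special manifolds. For a generic manifold the required head dimension is $(n-1)D$, and no other resource in Definition 4 can reduce it.

**Discussion.** Our results concern exact and high-accuracy computation. They do not weaken the generalization bound of Shen et al., since polynomially large weights cost only logarithmic factors there. The exponent $C$ comes from a compactness argument and is not explicit. Layer normalization and GELU are not covered.

Some hypothesis such as algebraicity or genericity is needed. On the nonspherical hypersurface $\|x\|^2=1+\frac12\tanh\langle e_1,x\rangle$, a head gate of dimension one computes $\|x\|^2$ exactly.

## Appendix A. Fundamental Lemmas

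The first four lemmas are published results.

**Lemma 2 (Ax, 1971).** *Let $\mathbb K$ be a field of characteristic zero. Let $s_1,\dots,s_p\in\mathbb K[[w_1,\dots,w_m]]$ have zero constant term and be linearly independent over $\mathbb Q$. Then*
$$
\operatorname{trdeg}_{\mathbb K}\mathbb K(s_1,\dots,s_p,e^{s_1},\dots,e^{s_p})\ \ge\ p+\operatorname{rank}(\partial s_i/\partial w_j).
$$

**Lemma 3 (Remez inequality; Brudnyi and Ganzburg, 1973).** *For all $k,m$ and $\gamma>0$ there is a constant $C$ with the following property. If $E\subset[0,1]^m$ has measure at least $\gamma$ and $P$ is a polynomial of degree at most $k$, then every coefficient of $P$ has magnitude at most $C\|P\|_{L^2(E)}$.*

The usual statement uses $\sup_E|P|$. To obtain this form, apply it to the half of $E$ on which $|P|$ is smallest.

**Lemma 4 (Tarski transfer; see Bochnak et al., 1998).** *A finite system of polynomial equations with real coefficients that has a solution in an ordered field containing $\mathbb R$ has a real solution.*

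**Lemma 5 (Wilkie, 1996; van den Dries, 1998).** *Sets definable in $(\mathbb R,+,\cdot,<,\exp)$ have a dimension with the following properties. A definable subset of $\mathbb R^m$ has dimension less than $m$ exactly when it has empty interior. Closure and projection do not increase dimension. A definable set whose fibers over $\mathbb R^p$ have dimension at most $e$ has dimension at most $p+e$.*

The last lemma locates a denominator. Let $\mathbb F$ be a field and $\Lambda$ a free abelian group of finite rank. Let $\mathcal A$ be the Laurent polynomial ring with $\mathbb F$-basis $\{t^\lambda:\lambda\in\Lambda\}$. It is a unique factorization domain whose units are the nonzero monomials. For nonzero $P\in\mathcal A$, let $\mathcal V(P)\subset\Lambda\otimes\mathbb Q$ be the span of the differences of the exponents that occur in $P$.

**Lemma 6 (Denominator Lemma).** *Let $g_1,\dots,g_n\in\Lambda$ be affinely independent, let $b_j\in\mathbb F$ be nonzero, and let $y_j\in\mathbb F$ be not all equal. Put*
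$$G=\sum_j b_jt^{g_j},\qquad N=\sum_j y_jb_jt^{g_j}.$$
*If $N/G\in\mathcal A[1/Z_1,\dots,1/Z_s]$ for nonzero $Z_i\in\mathcal A$, then $\mathcal V(G)\subset\mathcal V(Z_i)$ for some $i$.*

*Proof.* Every linear functional $\chi$ on $\Lambda\otimes\mathbb Q$ grades $\mathcal A$. A factor of a nonzero homogeneous element is homogeneous, as one sees by comparing highest and lowest components. Taking all $\chi$ that vanish on $\mathcal V(P')$ gives
$$
P\mid P'\ne0\quad\Longrightarrow\quad\mathcal V(P)\subset\mathcal V(P'). \tag{3}
$$

The element $N-y_1G$ is nonzero and has at most $n-1$ terms, while $\dim\mathcal V(G)=n-1$. By (3), $G$ does not divide it, so $G\nmid N$. By hypothesis, $G$ divides $N(Z_1\cdots Z_s)^e$ for some $e$. Hence some irreducible $P$ divides both $G$ and one of the $Z_i$.

By (3) it remains to prove $\mathcal V(G)\subset\mathcal V(P)$. Suppose not, and choose $\chi$ that vanishes on $\mathcal V(P)$ but not on $\mathcal V(G)$. Then $P$ is homogeneous, so it divides every homogeneous component of $G$. At least two of these components, $G'$ and $G''$, are nonzero. They involve disjoint sets of the $g_j$, so affine independence gives $\mathcal V(G')\cap\mathcal V(G'')=0$. By (3), $\mathcal V(P)=0$. Thus $P$ is a unit, a contradiction. ∎

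## Appendix B. Deferred Proofs

### B.1 Proof of Lemma 1

Suppose that token $j$ stores $\|x_j\|^2$ for each $j\le n$. Then $\mathcal K_h$ is computed by one softmax head of dimension $D+1$, masked to $j\le n$, with values $y_j$ and scores
$$
\big(2\langle x_{n+1},x_j\rangle-\|x_j\|^2\big)/h^2. \tag{4}
$$

**Part 1.** Each token of Shen et al. contains a free coordinate, a constant $1$, and a unit vector $\mathcal I_i\in\mathbb R^2$. These unit vectors are distinct. Use the scores
$$\langle x_i,x_j\rangle+W(\langle\mathcal I_i,\mathcal I_j\rangle-1).$$
They equal $\|x_i\|^2$ for $j=i$, and are negative for $j\ne i$ when $W$ is large. A ReLU head with value $1$ therefore writes $\|x_i\|^2$ into the free coordinate. Now apply (4).

**Part 2.** Use one-hot positional encodings. For $|z|\le W$ and $e\in\{0,1\}$,
$$ez=\operatorname{ReLU}(z-W(1-e))-\operatorname{ReLU}(-z-W(1-e)).$$
So a feed-forward layer can apply a different affine map at each position, exactly on bounded inputs.

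Reserve $n+1$ slots of dimension $D$. The first block copies $x_i$ into slot $i$ of token $i$. In the second block, a head with zero scores sums the slots, so that every token holds $X$. Its feed-forward layer writes $A(X)$ into the query token and $-B_j(X)/h^2$ into token $j$, where $B_1=0$.

The third block uses these vectors as query and keys. It is masked to $j\le n$, with values $y_j$ and biases $-c_j/h^2$, where $c_1=0$. By (1), its scores are $-\Delta_j/h^2$. The embedding dimension is $O(nD)$ by Theorem 2(1).

**Part 3.** Let each token hold $x$, $y$, a free coordinate and a positional flag. The flag is $1$, except on one extra token, which has $x=0$ and flag $-1$. Token $i\le n$ attends only to itself and the extra token. The scores are $2\langle x_i,x_j\rangle/\kappa$, and the value is $\kappa$ times the flag.

The result is $\kappa\tanh(\|x_i\|^2/\kappa)$, which is within $D^3b^6/(3\kappa^2)$ of $\|x_i\|^2$. Use it in (4). Changing every score by at most $\zeta$ changes the output by at most $2R\zeta$, which gives the bound. ∎

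### B.2 Proof of Theorem 1

Suppose that (2) fails for every $C$. We show that $r\ge r_n(\mathcal M)$.

For each integer $\nu\ge1$, take a counterexample with $C=\nu^3$ and replace its weight bound by the $\nu$-th power of that bound. This gives $\kappa_\nu\ge2^\nu$ and $T_\nu\in\mathcal C(S,r,\kappa_\nu)$ with
$$\int_\Omega(T_\nu-\mathcal K_h)^2\,d\mathrm{vol}\le\kappa_\nu^{-\nu^2}.$$

**Step 1: Removing the selection gates.** Let $m=\dim\mathcal X$. Some $m$ ambient coordinates form an analytic chart on an open subset of $\Omega$. Fix a closed cube $I$ in this chart, and regard all nodes as functions on $I$. In these coordinates the volume measure dominates Lebesgue measure.

The selection gates have at most $S^S$ joint outcomes. One outcome therefore occurs on a set $E_\nu\subset I$ of relative measure at least $\gamma=S^{-S}$. Fixing that outcome gives a circuit $\tilde T_\nu$ with only affine and head gates, which equals $T_\nu$ on $E_\nu$. There are finitely many wirings, so we may restrict to an infinite set of indices $\nu$ on which the wiring is the same.

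Softmax has bounded derivatives of every order. By induction over the gates, for each $k$ there is a constant $C_k$, independent of $\nu$, with the following property. All derivatives of order at most $k+1$ of all nodes, and of $e_\nu=\tilde T_\nu-\mathcal K_h$, are bounded on $I$ by $\kappa_\nu^{C_k}$.

**Step 2: Choosing base points.** For large $\nu$, divide $I$ into equal cubes of side $\delta_\nu\in[\kappa_\nu^{-\nu}/2,\kappa_\nu^{-\nu}]$. In one of them, $u_\nu+[0,\delta_\nu]^m$, the set $E_\nu$ has relative measure at least $\gamma$.

Fix $k$ and consider the degree-$k$ Taylor polynomial of $v\mapsto e_\nu(u_\nu+\delta_\nu v)$ at $0$. On the rescaled copy of $E_\nu$ in $[0,1]^m$, its $L^2$ norm is
$$O\big(\delta_\nu^{-m/2}\kappa_\nu^{-\nu^2/2}+\kappa_\nu^{C_k}\delta_\nu^{k+1}\big).$$
By Lemma 3, for each multi-index $\alpha$ with $|\alpha|=k$,
$$
|\partial^\alpha e_\nu(u_\nu)|=O\big(\delta_\nu^{-k-m/2}\kappa_\nu^{-\nu^2/2}+\kappa_\nu^{C_k}\delta_\nu\big). \tag{5}
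$$
The implied constants do not depend on $\nu$. For fixed $k$, the right side decays faster than every power of $\kappa_\nu$.

**Step 3: Passing to power series.** Fix a free ultrafilter on the indices, and read "most $\nu$" with respect to it. Call a real sequence $(a_\nu)$ *moderate* if, for some $C$, $|a_\nu|\le\kappa_\nu^{C}$ for most $\nu$. Call it *negligible* if, for every $C$, $|a_\nu|\le\kappa_\nu^{-C}$ for most $\nu$.

Let $\mathbb K$ be the ring of moderate sequences modulo the negligible ones. A moderate sequence that is not negligible has a moderate inverse, and has one sign for most $\nu$. Hence $\mathbb K$ is an ordered field containing $\mathbb R$.

By Step 1, the Taylor coefficients at $u_\nu$ of each node are moderate. They define a series in $\mathbb K[[w]]$, where $w=(w_1,\dots,w_m)$. We denote the series by the same symbol as the function. This passage respects sums and products. It also respects exponentials of series with constant term $0$ and inverses of series with constant term $1$, since each coefficient of these is a fixed polynomial in the original coefficients.

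By (5), the output node and $\mathcal K_h$ have the same series. We also need the following fact.

> **(L)** If finitely many analytic functions on $\mathcal X$ are linearly independent over $\mathbb R$, then their series are linearly independent over $\mathbb K$.

To prove it, let $u_\infty\in I$ be the limit of $u_\nu$ along the ultrafilter. Since $\mathcal X$ is connected, the Taylor series of the functions at $u_\infty$ are linearly independent. So some maximal minor of their Taylor coefficients is nonzero at $u_\infty$. By continuity, its values at $u_\nu$ are not negligible, which proves (L).

Each head gate now has the form
$$
z=\frac1Z\sum_l\pi_le^{\lambda_l}v_l,\qquad Z=\sum_l\pi_le^{\lambda_l},\qquad \sum_l\pi_l=1. \tag{6}
$$
Here $\pi_l\in\mathbb K$ is the class of the $l$-th attention weight at $u_\nu$, which may be zero. The series $\lambda_l$ is $\langle q,k_l\rangle$ minus its constant term. Likewise,
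$$\mathcal K_h=N/G,\qquad G=\sum_jb_je^{g_j},\qquad N=\sum_jy_jb_je^{g_j},$$
where $g_j$ is $-\Delta_j/h^2$ minus its constant term. Each $b_j$ is nonzero, because the kernel weights are bounded below on $I$.

The functions $1,\Delta_2,\dots,\Delta_n$ are linearly independent on $\mathcal X$. To see this, place all $n+1$ points at one point of $\mathcal M$, and then move a single $x_j$. By (L), the series $g_1=0,g_2,\dots,g_n$ are affinely independent.

**Step 4: The exponentials are algebraically independent.** We work inside the fraction field of $\mathbb K[[w]]$. Let $\mathbb F$ be the subfield generated over $\mathbb K$ by the coordinates of $X$. It contains $w_1,\dots,w_m$ by our choice of chart. Definition 1 gives $\operatorname{trdeg}_{\mathbb K}\mathbb F\le m$.

Let $\Lambda$ be the additive group generated by the $g_j$ and by the $\lambda_l$ of all head gates. It is finitely generated and torsion-free. Choose a basis $s_1,\dots,s_p$ and put $t_i=e^{s_i}$. Every $e^\lambda$ with $\lambda\in\Lambda$ is a Laurent monomial in $t=(t_1,\dots,t_p)$. By (6) and induction, every node lies in $\mathbb F(t)$. Hence every score lies in $\mathbb F(t)$, and so does every $s_i$.

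Choose real numbers $a_1,\dots,a_m$ so that
$$s_1,\dots,s_p,\ a_1w_1,\dots,a_mw_m$$
are linearly independent over $\mathbb Q$. This is possible because each $a_i$ in turn need only avoid a countable set. The Jacobian of these series has rank $m$. By Lemma 2,
$$
p+2m\ \le\ \operatorname{trdeg}_{\mathbb K}\mathbb F(t,e^{a_1w_1},\dots,e^{a_mw_m})\ \le\ m+\operatorname{trdeg}_{\mathbb F}\mathbb F(t)+m .
$$
Therefore $t_1,\dots,t_p$ are algebraically independent over $\mathbb F$.

**Step 5: Freezing attention.** By Step 4, $\mathcal A=\mathbb F[t_1^{\pm1},\dots,t_p^{\pm1}]$ is a Laurent polynomial ring. Let $\Phi:\mathcal A\to\mathbb F$ be the homomorphism that fixes $\mathbb F$ and sends each $t_i$ to $1$.

Every denominator in (6) satisfies $\Phi(Z)=1$. So $\Phi$ extends to the ring $\mathcal B$ obtained by inverting these denominators. All nodes lie in $\mathcal B$, and a head gate satisfies
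$$\Phi(z)=\sum_l\pi_l\,\Phi(v_l).$$
By induction, $\Phi$ maps every node to an affine function of $X$ with coefficients in $\mathbb K$.

**Step 6: Reducing to one head.** The output node is $N/G$, so $N/G\in\mathcal B$. By Lemma 6, some head gate has $\mathcal V(G)\subset\mathcal V(Z)$. Since $g_1=0$, every $g_j$ is a rational combination of the series $\lambda_l$ of this one gate. Thus, for some real $\eta_{jl}$ and some $c_j\in\mathbb K$,
$$\Delta_j=\Big\langle q,\sum_l\eta_{jl}k_l\Big\rangle+c_j .$$
Now apply $\Phi$, which fixes $\Delta_j\in\mathbb F$:
$$
\Delta_j=\Big\langle\Phi(q),\sum_l\eta_{jl}\Phi(k_l)\Big\rangle+c_j,\qquad 2\le j\le n. \tag{7}
$$
This is an identity of the form (1), with coefficients in $\mathbb K$.

Finally, choose a real basis for the polynomial functions of degree at most two on $\mathcal X$. In this basis, requiring (1) on $\mathcal X$ is a finite system of real polynomial equations in the coefficients of $A$, $B_j$ and $c_j$. By (7) and (L), the system has a solution in $\mathbb K$. By Lemma 4 it has a real solution. Since $\mathcal M^{n+1}\subset\mathcal X$, we conclude that $r\ge r_n(\mathcal M)$. ∎

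### B.3 Proof of Theorem 2

**Upper bounds.** We have
$$\Delta_j=\langle x_j-x_1,\ x_j+x_1-2x_{n+1}\rangle. \tag{8}$$
Taking $A=(x_2-x_1,\dots,x_n-x_1)$ gives $r_n\le(n-1)D$.

Next suppose that $\|x\|^2=x^\top\Sigma x+\langle a,x\rangle+c$ on $\mathcal M$, where $\Sigma=U^\top U'$ is symmetric and $U,U'\in\mathbb R^{\varrho\times D}$. Then
$$\Delta_j=\langle U(x_j-x_1),U'(x_j+x_1)\rangle+\langle a-2x_{n+1},x_j-x_1\rangle .$$
Let $A$ list the $n-1$ vectors $U(x_j-x_1)$ and the vector $a-2x_{n+1}$. This gives $r_n\le(n-1)\varrho+D$, and in particular $r_n(S^{D-1})\le D$.

**Lower bounds.** Neither $r_n$ nor $\varrho$ changes when $\mathbb R^D$ is replaced by the affine hull of $\mathcal M$. So assume that this hull is $\mathbb R^D$, which is automatic in parts 1 and 3.

Suppose that a polynomial of degree at most two vanishes on a power of $\mathcal M$. Write its quadratic part as a symmetric block matrix $(\Sigma_{ij})$. For $i\ne j$, differencing in $x_i$ and $x_j$ gives
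$$(x_i-x_i')^\top\Sigma_{ij}(x_j-x_j')=0\qquad\text{for all }x_i,x_i',x_j,x_j'\in\mathcal M.$$
Hence $\Sigma_{ij}=0$. Fixing all variables but $x_i$ shows that $x^\top\Sigma_{ii}x$ is affine on $\mathcal M$. We apply these two facts to (1).

*Part 1.* If $\mathcal M$ lies on no quadric, all the blocks vanish. So $\Delta_j$ is the quadratic part of $\langle A,B_j\rangle$, and every $\Delta_j$ vanishes on the kernel of the linear part of $A$. On the subspace $\{x_1=x_{n+1}=0\}$ we have $\Delta_j=\|x_j\|^2$. The kernel therefore meets this subspace only at zero. The subspace has dimension $(n-1)D$, so $r\ge(n-1)D$.

*Part 2.* Fix $x_{n+1}\in\mathcal M$ and sum (1) over $j$. The left side has quadratic part $\sum_{j=1}^n\omega_j\|x_j\|^2$, where $\omega_1=1-n$ and $\omega_j=1$ for $j\ge2$. So the quadratic part of $\langle A,\sum_jB_j\rangle$ is block diagonal with blocks $\omega_j\Sigma_j$, where each $\Sigma_j$ is admissible in Definition 2. Its rank is at least $n\varrho$. It is also a sum of $r$ products of linear forms, so its rank is at most $2r$.

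*Part 3.* Fix every point except $x_2$ and $x_{n+1}$. A quadratic form that is affine on the unit sphere is a multiple of $\|x\|^2$. So the quadratic part of $\langle A,B_2\rangle$ is
$$a\|x_2\|^2-2\langle x_2,x_{n+1}\rangle+a'\|x_{n+1}\|^2$$
for some real $a,a'$. The numbers $a+a'-2$ and $a+a'+2$ are not both zero. Hence this form is definite on one of the subspaces $\{x_2=\pm x_{n+1}\}$. The linear part of $A$ is injective on that subspace, so $r\ge D$. ∎

### B.4 Proof of Theorem 3

Sufficiency follows from Lemma 1(2) and Theorem 2(1).

For necessity, fix $n$, the labels $(R,0,\dots,0)$, and an architecture, including its masks, of head dimension less than $(n-1)D$. Let $\theta\in\mathbb R^p$ collect its parameters and the bandwidth. Put $m=(n+1)D$ and
$$Y_\theta=\{X\in\mathbb R^m:T_\theta=\mathcal K_h\}.$$
These sets form a definable family. Theorems 1 and 2, applied to $\mathcal M=\mathbb R^D$, show that each $Y_\theta$ has empty interior. By Lemma 5, the set $Y=\bigcup_\theta (Y_\theta)^{p+1}$ satisfies
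$$\dim\overline Y\le p+(p+1)(m-1)<(p+1)m .$$
So $\overline Y$ is nowhere dense in $\mathbb R^{(p+1)m}$.

Fix $(p+1)(n+1)$ distinct points of $\mathcal N$. Evaluation at these points is a continuous linear surjection $C^\infty(\mathcal N,\mathbb R^D)\to\mathbb R^{(p+1)m}$, and so it is an open map. The preimage of $\overline Y$ is therefore closed and nowhere dense. It contains every embedding on whose image this architecture implements some $\mathcal K_h$.

There are countably many choices of $n$ and architecture, and the embeddings form an open set. This proves the theorem. ∎

### B.5 Proof of Proposition 1

Suppose that (2) fails. Product gates preserve the derivative bounds of Step 1 in B.2, as well as membership in $\mathbb F(t)$ and in $\mathcal B$. So (7) still holds. The only change is that the images of the nodes under $\Phi$ are now polynomials in $w\in\mathbb K^{(n+1)D}$, computed by affine operations and at most $\mu$ products.

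Write $P^{(i)}$ for the component of degree $i$ in $w$. For any product,
$$(PP')^{(2)}=P^{(1)}P'^{(1)}+P^{(0)}P'^{(2)}+P^{(2)}P'^{(0)}.$$
Let $U$ be the subspace on which $\Phi(q)^{(1)}=0$ and on which the first factor of every product gate has zero linear part. Its codimension is at most $r+\mu$.

By induction, the quadratic part of the image of every node vanishes on $U$. By (7), so does every $\Delta_j(w)$. Since $\mathbb K$ is ordered, a vanishing sum of squares has all terms zero. The argument of B.3, part 1, then gives $r+\mu\ge(n-1)D$.

Conversely, (8) expresses $\Delta_2,\dots,\Delta_n$ through $(n-1)D$ scalar products. Compute as many of them as possible by product gates, and assign each remaining one to a coordinate of the head. One further coordinate, with query entry $1$, carries the precomputed terms. ∎

### B.6 Proof of Corollary 1

The posterior probability of $J=j$ is proportional to $e^{-\|x_j-x_{n+1}\|^2/h^2}$. So $\mathcal K_h$ is the Bayes predictor, and the excess risk of $T$ is $\mathbb E(T-\mathcal K_h)^2$.

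Let $U$ and $U'$ be the two open sets on which $f$ is constant, and let $B$ be an open ball in $\mathbb R^D$. On $\Omega=U\times(U')^{n-1}\times B$, the labels are fixed and not all equal, and the density of $X$ is bounded below. Theorem 1 gives the first claim after enlarging $C$.

By Lemma 1(3), the excess risk has infimum zero over that architecture. By the first claim it is never zero. ∎
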